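\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathds{1}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{\bfseries An Elementary Proof of Asymptotic Normality for M-Estimators in Censored Regression under Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Shukla, Dhar and Shalabh on the joint asymptotic normality of two-stage M-estimators in censored regression with an endogenous regressor. An exact linear change of parameter removes the estimated regressor from the second stage. One weighted integral of the centred score then controls the remainder of the objective function at all parameter values, which gives the rate and the limit law together. No entropy bound, chaining, peeling or general theorem on M-estimators is used. The loss is Lipschitz, and its derivative need not be monotone, continuous or of bounded variation. The printed statement needs two corrections, both shown to be necessary: one block of the joint covariance changes sign, and a condition on the tuning threshold, used in the original proof, must be listed as a hypothesis.
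\end{abstract}

\noindent\textbf{Key Words:} censored regression, control function, M-estimation, Morrey's inequality.

\section{Introduction}
This paper concerns the large-sample theory of a linear regression model whose response is censored at zero and in which one regressor is correlated with the error. Household spending on a durable good is a typical case: many households spend nothing, and income may depend on the same unobserved tastes as spending. The \emph{control function} remedy is to regress the endogenous variable on an instrument and to add the residual to the list of regressors.

Shukla, Dhar and Shalabh \cite{SDS} fit the enlarged model by minimising a general Lipschitz loss. Their main result, Theorem~3.2 of \cite{SDS}, states that the estimators of the two stages are jointly asymptotically normal. We prove this result from first principles, together with the strong consistency on which it rests.

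\subsection{Literature review}
For exogenous regressors, Powell \cite{Powell} treated the absolute loss. Lee \cite{Lee} treated the Huber loss and introduced a threshold matched to the loss. Control functions for Tobit and probit models were developed in \cite{SmithBlundell,Newey,RiversVuong}.

The proof in \cite{SDS}, of which \cite{SDSold} is an earlier version, checks the conditions of Theorem~3.3 of Pakes and Pollard \cite{PakesPollard} for the stacked estimating equations. It has to show that the minimiser nearly solves a discontinuous equation, and it obtains stochastic equicontinuity from the theory of Euclidean classes.

The shortest alternative known to us expands the objective function itself, as in Pollard \cite{Pollard85}, \cite[Section~11]{Pollard90} and van der Vaart \cite[Theorem~5.23]{vdV}. That route is short only once its tools are granted. In \cite{vdV} these are a bracketing maximal inequality proved by chaining, a peeling argument for the $\sqrt n$ rate, and a uniform limit theorem for the localised process. The convexity method of \cite{Pollard91} avoids such tools, but the censored objective function is not convex even when the loss is.

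The ideas combined below have separate histories. Passing between structural and reduced-form coefficients in an exactly identified equation is the classical device of indirect least squares; see \cite{Newey,RiversVuong} for limited dependent variables. Sobolev embeddings were applied to sums of smooth random fields by Yurinskii \cite{Yurinskii}, and to smooth quasi-likelihoods by Yoshida \cite{Yoshida}. The averaging in Lemma~\ref{l:rem} is the usual proof of Morrey's inequality \cite[Theorem~9.12]{Brezis}. The final completion of the square is standard; see \cite{Pollard85,vdV}.

\subsection{Contribution}
We replace the empirical process theory in these proofs by one elementary estimate, Lemma~\ref{l:rem}. Its proof consists of expanding an even moment of a sum and averaging over a ball. The estimate holds on the whole local parameter space, so no separate proof of the rate is needed. The only probabilistic limit theorems used are the strong law, the i.i.d.\ central limit theorem and Slutsky's lemma.

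The argument does not use the symmetry, unimodality and positivity conditions of \cite{SDS}. Nor does it use continuity or bounded variation of the score, which the proof in \cite{SDS} invokes. It also brings out two corrections to the printed statement, explained in Remarks~\ref{r:threshold} and~\ref{r:sign}.

\subsection{Mathematical Challenges}
The first obstacle is that one regressor is estimated. In this model, however, the estimated and the true regressors span the same linear space, so the first stage only relabels the second-stage parameter.

The second obstacle is that the score jumps as the parameter moves, which makes its supremum hard to bound. We never bound that supremum. The objective function is an integral of the score, so it suffices to control an \emph{integral} of a high power of the centred score. By Fubini's theorem, this involves only one parameter value at a time.

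\subsection{Organisation of the Paper}
Section~\ref{s:model} sets up the model and the estimator, and Section~\ref{s:asy} states the theorems. Section~\ref{s:loss} discusses particular losses and gives a counterexample. Section~\ref{s:concl} concludes, and Appendix~\ref{app} contains the proofs.

\section{Model Description and Estimation Procedure}\label{s:model}
\subsection{The Model}
We observe i.i.d.\ copies $(Y_i,W_i,Z_i)$, $i=1,\dots,n$, of $(Y,W,Z)$. Here $Z=(\tilde X^\top,Z^{\circ})^\top\in\R^{p+1}$ consists of the exogenous regressors $\tilde X\in\R^p$, including any intercept, and a scalar instrument $Z^{\circ}$. The model is
\begin{equation}\label{e:model}
Y=\max(\tilde X^\top\alpha_0+W\gamma_{1,0}+\eta,\,0),\qquad
W=Z^\top\delta_0+\vartheta,\qquad \eta=\vartheta\gamma_{2,0}+\varepsilon ,
\end{equation}
with $\E\vartheta=0$.

\begin{assumption}\label{a:ind}
The error $\varepsilon$ is independent of $\vartheta$, and the pair $(\eta,\vartheta)$ is independent of $Z$.
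\end{assumption}

Put $d=p+2$, $X=(\tilde X^\top,W,\vartheta)^\top$ and $\beta_0=(\alpha_0^\top,\gamma_{1,0},\gamma_{2,0})^\top\in\R^d$. Then $Y=\max(Y^*,0)$ with $Y^*=X^\top\beta_0+\varepsilon$. Assumption~\ref{a:ind} makes $\varepsilon,\vartheta,Z$ mutually independent. Hence $\varepsilon$ is independent of $(X,Z)$.

\subsection{Two-Stage Estimation}
Fix a loss $\rho:\R\to\R$ with Lipschitz constant $k_\rho$, and a threshold $c_\rho\ge0$. Let $\psi$ be a Borel version of the almost everywhere derivative of $\rho$, with $|\psi|\le k_\rho$. Define $X_i(\delta)=(\tilde X_i^\top,W_i,W_i-Z_i^\top\delta)^\top$, so that $X_i(\delta_0)=X_i$, and
\begin{equation}\label{e:Qn}
Q_n(\beta,\delta)=\frac1n\sum_{i=1}^n\rho\bigl(Y_i-\max\{c_\rho,X_i(\delta)^\top\beta\}\bigr).
\end{equation}
The first-stage estimator $\hat\delta_n$ is the least squares coefficient of $W$ on $Z$. The second-stage estimator $\hat\beta_n$ is any measurable minimiser of $Q_n(\cdot,\hat\delta_n)$ over a parameter set $\mathcal B\subset\R^d$.

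\section{Asymptotic Properties}\label{s:asy}
\subsection{Consistency}
For $b\in\R^d$ let
\begin{equation}\label{e:m}
m(b)=\rho\bigl(Y-\max\{c_\rho,X^\top b\}\bigr)-\rho\bigl(Y-\max\{c_\rho,X^\top\beta_0\}\bigr),
\end{equation}
and let $M(b)=\E\,m(b)$ be the centred population objective function.

\begin{assumption}\label{a:bdd}
The set $\mathcal B$ is compact and contains $\beta_0$ in its interior. There are constants with $\|X\|\le\mathcal K_0$ and $\|Z\|\le\mathcal K_1$ almost surely.
\end{assumption}

\begin{assumption}\label{a:id}
$M(\beta)>0$ for every $\beta\in\mathcal B\setminus\{\beta_0\}$.
\end{assumption}

\begin{theorem}\label{t:cons}
Let Assumptions~\ref{a:bdd} and~\ref{a:id} hold. If $\hat\delta_n\to\delta_0$ almost surely, then $\hat\beta_n\to\beta_0$ almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

\subsection{Asymptotic Normality}
\begin{assumption}\label{a:dens}
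The error $\varepsilon$ has an absolutely continuous density $f$ with $\int|f'|<\infty$, and $\E\psi(\varepsilon)=0$.
\end{assumption}

\begin{assumption}\label{a:atom}
$\Prob(X^\top\beta_0=c_\rho)=0$.
\end{assumption}

The next assumption says what it means for $c_\rho$ to be tuned to $\rho$: above the threshold, the score is unaffected by censoring.

\begin{assumption}\label{a:tune}
For each $b$ in some neighbourhood of $\beta_0$, we have $\psi(Y-X^\top b)=\psi(Y^*-X^\top b)$ almost surely on $\{X^\top b>c_\rho\}$.
\end{assumption}

With $C_\psi=-\int\psi f'$ and $\chi=\one(X^\top\beta_0>c_\rho)$, define as in \cite{SDS}
\begin{equation}\label{e:matrices}
\begin{gathered}
\Sigma_{2,\beta_0}=C_\psi\E[\chi XX^\top],\qquad
\Sigma_{2,\delta_0}=\gamma_{2,0}C_\psi\E[\chi XZ^\top],\qquad
\Sigma_{1,\delta_0}=\E[ZZ^\top],\\
\D_2=\E[\chi\psi^2(\varepsilon)XX^\top],\qquad \D_1=\E[\vartheta^2ZZ^\top].
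\end{gathered}
\end{equation}

\begin{assumption}\label{a:pd}
The matrices $\Sigma_{2,\beta_0}$ and $\Sigma_{1,\delta_0}$ are positive definite.
\end{assumption}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:ind} and~\ref{a:bdd}--\ref{a:pd},
\begin{equation}\label{e:joint}
\sqrt n\begin{pmatrix}\hat\beta_n-\beta_0\\ \hat\delta_n-\delta_0\end{pmatrix}
\xrightarrow{D}N_{2p+3}\bigl(0,\Sigma^{-1}\D(\Sigma^{-1})^\top\bigr),
\end{equation}
where
\[
\Sigma=\begin{bmatrix}\Sigma_{2,\beta_0}&-\Sigma_{2,\delta_0}\\0&\Sigma_{1,\delta_0}\end{bmatrix},
\qquad
\D=\begin{bmatrix}\D_2&0\\0&\D_1\end{bmatrix}.
\]
In particular, with $\Omega_1=\Sigma_{1,\delta_0}^{-1}\D_1\Sigma_{1,\delta_0}^{-1}$,
\begin{align}
\sqrt n(\hat\delta_n-\delta_0)&\xrightarrow{D}N_{p+1}(0,\Omega_1),\label{e:marg1}\\
\sqrt n(\hat\beta_n-\beta_0)&\xrightarrow{D}N_{p+2}\bigl(0,\Sigma_{2,\beta_0}^{-1}\{\D_2+\Sigma_{2,\delta_0}\Omega_1\Sigma_{2,\delta_0}^\top\}\Sigma_{2,\beta_0}^{-1}\bigr).\label{e:marg2}
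\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

\begin{remark}\label{r:compare}
Apart from Assumption~\ref{a:tune}, every hypothesis above follows from those listed in \cite[Theorem~3.2]{SDS}. Our Assumption~\ref{a:ind} is their 2.1--2.2, and our Assumption~\ref{a:bdd} is their 3.4--3.5. Our Assumptions~\ref{a:id}, \ref{a:dens}, \ref{a:atom} and~\ref{a:pd} follow from their 3.3, 3.2, 3.6 and~3.8, respectively. For Assumption~\ref{a:dens}, note that their conditional density equals $f$ by independence, and that an everywhere differentiable function with integrable derivative is absolutely continuous \cite[Theorem~7.21]{Rudin}.
\end{remark}

\begin{remark}\label{r:threshold}
In \cite{SDS} the dependence of $c_\rho$ on $\rho$ is specified through examples, all of which satisfy Assumption~\ref{a:tune} (Section~\ref{s:examples}). The assumption is not listed there, but it is used: $Y$ is replaced by $Y^*$ inside $\psi$ both in their Remark~3.1 and in Step~2 of their Appendix~A.2. Section~\ref{s:counter} shows that the theorem is false if the assumption is simply omitted.
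\end{remark}

\begin{remark}\label{r:sign}
The limits \eqref{e:marg1} and \eqref{e:marg2} are exactly those of \cite{SDS}. In the joint limit, \cite{SDS} prints $+\Sigma_{2,\delta_0}$ as the upper right block of $\Sigma$. The minus sign arises because $\delta$ enters the regressor $W-Z^\top\delta$ negatively. The asymptotic covariance between $\hat\beta_n$ and $\hat\delta_n$ is therefore $\Sigma_{2,\beta_0}^{-1}\Sigma_{2,\delta_0}\Omega_1$, and not its negative.
\end{remark}

\section{Loss Functions and Thresholds}\label{s:loss}
Nothing in this section is needed for the proofs of the theorems.

\subsection{Huber, Hampel and Tukey Losses}\label{s:examples}
Assumption~\ref{a:tune} holds whenever $\psi$ is constant on $(-\infty,-c_\rho)$. Indeed, if $Y\ne Y^*$ and $X^\top b>c_\rho$, then $Y^*<Y=0$, so both $Y-X^\top b$ and $Y^*-X^\top b$ lie in that interval.

This covers the three choices in \cite[Section~4.1]{SDS}: the Huber and Tukey losses with $c_\rho$ equal to their tuning constant, and the Hampel loss with $c_\rho$ equal to its largest tuning constant. It also covers the absolute loss with any $c_\rho\ge0$. The Hampel and Tukey scores vanish for large arguments, so it matters that Theorem~\ref{t:main} does not require $\psi>0$ on $(0,\infty)$.

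\subsection{A Loss with an Untuned Threshold}\label{s:counter}
Let $\tilde X=1$. Let $Z^\circ,\vartheta,\varepsilon$ be independent, the first two uniform on $[-1,1]$ and the last standard normal. Take $W=Z^\circ+\vartheta$, $\beta_0=(6,1,1)^\top$ and $c_\rho=1$. Let $\mathcal B$ be a closed ball about $\beta_0$ of radius at most $1/3$, so that $2\le X^\top\beta\le10$ on $\mathcal B$.

Choose a continuous $g\not\equiv0$, supported in $[11,12]$, with $|g|<1$ and $\int gf=\int gf'=0$. Let $\rho$ and $\tilde\rho$ vanish at $0$ and have derivatives
\[
\psi(t)=\sign(t)\{1+g(|t|)\},\qquad \tilde\psi(t)=\sign(t)+g(t).
\]
Both scores have mean zero at $\varepsilon$, and $C_\psi=C_{\tilde\psi}=2f(0)$. The two losses agree on $[-11,\infty)$. Since $Y\ge0$, they give the same $M$ on $\mathcal B$ and, with probability tending to one, the same $Q_n(\cdot,\hat\delta_n)$ on $\mathcal B$.

The loss $\tilde\rho$ satisfies Assumption~\ref{a:tune}. By Lemma~\ref{l:pop}(ii), Assumption~\ref{a:id} holds once $\mathcal B$ is small enough. The even loss $\rho$ then satisfies every hypothesis listed in \cite{SDS}, where the misprint $\psi(t)=-\psi(t)$ is read as oddness. Theorem~\ref{t:main}, applied to $\tilde\rho$, shows that the common estimator obeys \eqref{e:marg2} with
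\[
\D_2=\E\tilde\psi^2(\varepsilon)\,\E[XX^\top]=\Bigl(1+\int g^2f\Bigr)\E[XX^\top].
\]
Formula \eqref{e:matrices} for $\rho$ gives instead $(1+2\int g^2f)\,\E[XX^\top]$. So the stated limit fails for $\rho$.

\section{Conclusion}\label{s:concl}
The limit theorem of \cite{SDS} follows from a linear change of parameter and one integrated moment bound. Two features of their setting keep the argument short. There is exactly one instrument for the endogenous regressor, which makes the change of parameter exact. The regressors are bounded, which supplies the moment of order $2d$ in Lemma~\ref{l:rem}. For regressors with only two moments, chaining remains the more general tool.

\appendix
\section{Appendix}\label{app}
Throughout, $\|\cdot\|$ is the Euclidean norm, $K=k_\rho\mathcal K_0$ and $H=\Sigma_{2,\beta_0}$. For $b\in\R^d$ define the score
\[
s(b)=\one(X^\top b>c_\rho)\,\psi(Y-X^\top b)\,X,\qquad\text{so that}\quad\|s(b)\|\le K .
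\]
Write $m_i$ and $s_i$ for $m$ and $s$ at the $i$th observation, and put
\[
M_n(b)=\frac1n\sum_{i=1}^n m_i(b)=Q_n(b,\delta_0)-Q_n(\beta_0,\delta_0),\qquad
S_n=\frac1{\sqrt n}\sum_{i=1}^n s_i(\beta_0).
\]
The function $a\mapsto\rho(Y-\max\{c_\rho,a\})$ is Lipschitz on $\R$, with derivative $-\one(a>c_\rho)\psi(Y-a)$ almost everywhere. Integrating from $X^\top b$ to $X^\top b'$ gives, for all $b,b'\in\R^d$,
\begin{equation}\label{e:ftc}
m(b')-m(b)=-\int_0^1(b'-b)^\top s\bigl(b+t(b'-b)\bigr)\,dt .
\end{equation}
(If $X^\top b=X^\top b'$, both sides vanish.)

\subsection{Proof of Consistency}\label{app:cons}
\begin{proof}[Proof of Theorem~\ref{t:cons}]
By \eqref{e:ftc}, $M_n$ and $M$ are $K$-Lipschitz. The strong law, applied on a finite $1/j$-net of $\mathcal B$ for each $j\ge1$, therefore gives $\sup_{\mathcal B}|M_n-M|\to0$ almost surely. Also
\[
|Q_n(\beta,\hat\delta_n)-Q_n(\beta,\delta_0)|\le k_\rho\mathcal K_1\|\beta\|\,\|\hat\delta_n-\delta_0\| .
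\]
So, almost surely, the function $Q_n(\cdot,\hat\delta_n)-Q_n(\beta_0,\delta_0)$, which $\hat\beta_n$ minimises, converges to $M$ uniformly on $\mathcal B$. Hence $M(\hat\beta_n)\to\min_{\mathcal B}M=0$. As $\beta_0$ is the only zero of the continuous function $M$ on the compact set $\mathcal B$, we get $\hat\beta_n\to\beta_0$.
\end{proof}

\subsection{Proof of Asymptotic Normality}\label{app:norm}
The two lemmas use only the bound on $X$ and Assumptions~\ref{a:ind} and \ref{a:dens}--\ref{a:tune}. The first concerns the population.

\begin{lemma}\label{l:pop}
We have $\E s(\beta_0)=0$. Moreover, as $\theta\to0$,
\begin{enumerate}
\item[(i)] $\E\|s(\beta_0+\theta)-s(\beta_0)\|\to0$;
\item[(ii)] $M(\beta_0+\theta)=\frac12\theta^\top H\theta+o(\|\theta\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_\theta=\one(X^\top(\beta_0+\theta)>c_\rho)$. By Assumption~\ref{a:atom}, $\chi_\theta\to\chi$ almost surely. By Assumption~\ref{a:tune}, for small $\theta$,
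\[
s(\beta_0+\theta)=\chi_\theta\,\psi(\varepsilon-X^\top\theta)\,X\quad\text{almost surely}.
\]
Since $\varepsilon$ is independent of $X$, this gives $\E s(\beta_0)=0$.

(i) The density $f$ is bounded, because $f'$ is integrable. For every $N>0$,
\[
\omega(a):=\E|\psi(\varepsilon-a)-\psi(\varepsilon)|
\le\|f\|_\infty\int_{-N}^N|\psi(t-a)-\psi(t)|\,dt+2k_\rho\Prob(|\varepsilon|>N).
\]
Translation is continuous in $L^1$, so $\omega(a)\to0$ as $a\to0$. The expectation in (i) is at most $K\,\E|\chi_\theta-\chi|+\mathcal K_0\,\E\omega(X^\top\theta)$, which tends to $0$.

(ii) By $\E\psi(\varepsilon)=0$, Fubini's theorem and the continuity of translation in $L^1$,
\[
\E\psi(\varepsilon-a)=\int\psi(t)\{f(t+a)-f(t)\}\,dt
=\int_0^a\!\!\int\psi(t)f'(t+y)\,dt\,dy=-C_\psi a+o(a).
\]
Conditioning on the bounded vector $X$, we obtain
\[
\E s(\beta_0+\theta)=-C_\psi\E[\chi_\theta XX^\top]\theta+o(\|\theta\|)=-H\theta+o(\|\theta\|).
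\]
Now take expectations in \eqref{e:ftc} with $b=\beta_0$ and $b'=\beta_0+\theta$.
\end{proof}

The second lemma takes the place of empirical process theory.

\begin{lemma}\label{l:rem}
Let $R_n(h)=n(M_n-M)(\beta_0+h/\sqrt n)+h^\top S_n$. Then
\[
\sup_{h\in\R^d}\frac{|R_n(h)|}{(1+\|h\|)^{3/2}}\xrightarrow{P}0 .
\]
\end{lemma}

\begin{proof}
For $u\in\R^d$ put
\[
G_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad
\xi_i=s_i(\beta_0+u/\sqrt n)-s_i(\beta_0)-\E s(\beta_0+u/\sqrt n).
\]
The $\xi_i$ are i.i.d., centred and bounded in norm by $3K$. By \eqref{e:ftc}, for all $a,u\in\R^d$,
\begin{equation}\label{e:grad}
R_n(u)-R_n(a)=-\int_0^1(u-a)^\top G_n\bigl(a+t(u-a)\bigr)\,dt .
\end{equation}

\emph{An integral of $G_n$ is small.} Expand $\|\sum_i\xi_i\|^{2d}=(\sum_{i,j}\xi_i^\top\xi_j)^d$. A term in which some index occurs exactly once has mean zero. Every other term has at most $d$ distinct indices, so there are at most $n^dd^{2d}$ such terms. Hence
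\[
\E\|G_n(u)\|^{2d}\le d^{2d}(3K)^{2d-1}\,\E\|\xi_1\| .
\]
The right side is bounded uniformly in $n$ and $u$. For each fixed $u$ it tends to $0$, by Lemma~\ref{l:pop}(i). By Fubini's theorem and dominated convergence,
\begin{equation}\label{e:In}
J_n:=\int_{\R^d}\frac{\|G_n(u)\|^{2d}}{(1+\|u\|)^{2d}}\,du
\qquad\text{satisfies}\qquad \E J_n\to0 .
\end{equation}
Thus $\zeta_n:=(J_n/\kappa_d)^{1/(2d)}\xrightarrow{P}0$, where $\kappa_d$ is the volume of the unit ball.

\emph{This integral bounds $R_n$.} Fix $h$, put $r=1+\|h\|$, and let $V$ be the ball of radius $r$ about $0$. For $a\in V$ and $0<t\le1$, the set $V_t=(1-t)a+tV$ is a ball of radius $tr$ inside $V$. Since $1+\|u\|\le2r$ on $V$, H\"older's inequality gives
\[
\frac1{\operatorname{vol}V_t}\int_{V_t}\|G_n(u)\|\,du
\le\Bigl(\frac{(2r)^{2d}J_n}{\kappa_d(tr)^d}\Bigr)^{1/(2d)}=2\sqrt{r/t}\;\zeta_n .
\]
Average \eqref{e:grad} over $u\in V$. The point $a+t(u-a)$ is then uniform on $V_t$, and $\|u-a\|\le2r$. So the mean $\bar R$ of $R_n$ over $V$ satisfies
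\[
|\bar R-R_n(a)|\le2r\int_0^1 2\sqrt{r/t}\;\zeta_n\,dt=8r^{3/2}\zeta_n .
\]
Apply this with $a=h$ and with $a=0$. As $R_n(0)=0$, we get $|R_n(h)|\le16(1+\|h\|)^{3/2}\zeta_n$ for every $h$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:main}}
\begin{proof}
We have $\hat\delta_n-\delta_0=(\sum_iZ_iZ_i^\top)^{-1}\sum_i\vartheta_iZ_i$ for all large $n$. So $\hat\delta_n\to\delta_0$ almost surely, and
\begin{equation}\label{e:ols}
\Sigma_{1,\delta_0}\sqrt n(\hat\delta_n-\delta_0)=\frac1{\sqrt n}\sum_{i=1}^n\vartheta_iZ_i+o_P(1)=O_P(1).
\end{equation}
By Theorem~\ref{t:cons}, $\hat\beta_n\to\beta_0$ almost surely.

\medskip\noindent\textbf{Step 1: Removing the estimated regressor.}
The coefficient of $Z^\circ$ in $\delta_0$ is not zero. Otherwise $W-\vartheta=Z^\top\delta_0$ would be a linear relation among the coordinates of $X$, and $H$ would be singular. Solving that equation for $Z^\circ$ gives $Z=AX$ for a constant matrix $A$. In particular, $\Sigma_{2,\delta_0}=\gamma_{2,0}HA^\top$.

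Let $e$ be the last coordinate vector of $\R^d$, and put $T_n=I-A^\top(\hat\delta_n-\delta_0)e^\top$, so that $T_n\to I$ almost surely. For every $\beta\in\R^d$,
\[
X_i(\hat\delta_n)^\top\beta=X_i^\top\beta-Z_i^\top(\hat\delta_n-\delta_0)\,e^\top\beta=X_i^\top T_n\beta .
\]
Hence $Q_n(\beta,\hat\delta_n)=Q_n(T_n\beta,\delta_0)$, and $T_n\hat\beta_n$ minimises $M_n$ over $T_n\mathcal B$.

\medskip\noindent\textbf{Step 2: Completing the square.}
Put $\hat h_n=\sqrt n(T_n\hat\beta_n-\beta_0)$ and $h_n^*=H^{-1}S_n$. Then $\hat h_n=o_P(\sqrt n)$ and $h_n^*=O_P(1)$. By Lemmas~\ref{l:pop}(ii) and~\ref{l:rem}, every random sequence $h_n=o_P(\sqrt n)$ satisfies
\begin{equation}\label{e:quad}
nM_n(\beta_0+h_n/\sqrt n)=\tfrac12h_n^\top Hh_n-h_n^\top S_n+o_P(1)\,(1+\|h_n\|^2).
\end{equation}
The point $T_n^{-1}(\beta_0+h_n^*/\sqrt n)$ converges in probability to $\beta_0$, which is interior to $\mathcal B$. So, with probability tending to one, $\beta_0+h^*_n/\sqrt n\in T_n\mathcal B$, and the left side of \eqref{e:quad} is no larger at $\hat h_n$ than at $h_n^*$. Subtracting the two expansions and using $S_n=Hh_n^*$ and $h_n^*=O_P(1)$, we find
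\[
\tfrac12(\hat h_n-h_n^*)^\top H(\hat h_n-h_n^*)\le o_P(1)\,\bigl(1+\|\hat h_n-h_n^*\|^2\bigr).
\]
Since $H$ is positive definite, $\hat h_n=H^{-1}S_n+o_P(1)$.

\medskip\noindent\textbf{Step 3: The joint limit.}
By the definition of $T_n$,
\[
\hat h_n=\sqrt n(\hat\beta_n-\beta_0)-(e^\top\hat\beta_n)\,A^\top\sqrt n(\hat\delta_n-\delta_0).
\]
Multiply by $H$, and use $e^\top\hat\beta_n\to\gamma_{2,0}$ and $\gamma_{2,0}HA^\top=\Sigma_{2,\delta_0}$. Together with Step~2 and \eqref{e:ols}, this gives
\[
\Sigma\,\sqrt n\begin{pmatrix}\hat\beta_n-\beta_0\\ \hat\delta_n-\delta_0\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}s_i(\beta_0)\\ \vartheta_iZ_i\end{pmatrix}+o_P(1).
\]
The summands are i.i.d., bounded and centred. Since $s(\beta_0)=\chi\psi(\varepsilon)X$, their covariance has diagonal blocks $\D_2$ and $\D_1$, and off-diagonal block $\E\psi(\varepsilon)\,\E[\chi\vartheta XZ^\top]=0$. The central limit theorem yields \eqref{e:joint}, and \eqref{e:marg1} and \eqref{e:marg2} are its marginals.
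\end{proof}

\end{document}
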